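# The $p$-Variate Gamma Distribution Exists for All Degrees of Freedom Above $C\sqrt p\,\log p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every non-singular $(p\times p)$-covariance matrix, the gamma distribution of Krishnamoorthy and Parthasarathy is known to exist if the degree of freedom $\nu$ is a positive integer or exceeds $[(p-1)/2]$. We prove that it exists for all such matrices and all real $\nu\ge C_0\sqrt p\log p$, $p\ge2$, where $C_0$ is an absolute constant which we do not evaluate. By a theorem of Scott and Sokal, no bound of this kind can be smaller than $\sqrt{2p}-3$. The order of the threshold is therefore determined up to a factor $\log p$.

## 1. Introduction

Let $\Sigma$ be a non-singular $(p\times p)$-covariance matrix. The $\Gamma_p(\alpha,\Sigma)$-distribution of Krishnamoorthy and Parthasarathy [7], with $\nu=2\alpha$ degrees of freedom, is specified by the Laplace transform (Lt)
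$$\det(I_p+\Sigma\operatorname{diag}(t_1,\dots,t_p))^{-\alpha},\qquad t_j\ge0.\tag{1.1}$$
Call $\nu$ *admissible* for $\Sigma$ if (1.1) is the Lt of a probability density. Let $\nu_p$ be the infimum of the numbers above which every $\nu$ is admissible for every $\Sigma$.

Wishart matrices show that all positive integers and all $\nu>p-1$ are admissible. Griffiths [5] and Bapat [2] characterized the matrices for which every $\nu>0$ is admissible. For unrestricted $\Sigma$, the best bound we know of is Royen's [14],
$$\nu_p\le[(p-1)/2],\tag{1.2}$$
obtained from a mixture of non-central gamma densities. Wei [17] recently proved positivity for inverse powers of arbitrary hyperbolic polynomials by a saddle point method. His exponents are quadratic in the number of variables, so they do not improve (1.2). In the other direction, the work of Scott and Sokal [15] gives $\nu_p\ge\sqrt{2p}-3$, as recalled at the end of this paper.

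We shall prove $\nu_p\le C_0\sqrt p\log p$, and hence $\nu_p=p^{1/2+o(1)}$. This is Theorem 2. It follows from Theorem 1, which concerns linear images of Riesz distributions.

Several ingredients come from earlier work. Splitting off a positive factor of low rank is Royen's method [13, 14]. Barvinok and Rudelson [3] used the norm of $\sum A_i^2$ to control a Fourier integral of a determinant. Our contour shift is a complex version of Föllmer's drift [4]; for contour shifts as a remedy against oscillation see [1]. The two normalizations used below are variants of Lewis's position [10] and of the matrix Dyson equation [6].

## 2. A Sufficient Condition of Nearly Optimal Order

Let $\mathbb S_n$ be the space of real symmetric $(n\times n)$-matrices with the trace inner product, and let $P_L$ be the orthogonal projection onto a subspace $L$. We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for operator norms, and $s_j,\lambda_j$ for the $j$-th largest singular value and eigenvalue.

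The Riesz distribution $R_\mu$ is the tempered distribution on $\mathbb S_n$, supported by the positive semi-definite cone, with Lt $\det M^{-\mu/2}$. For an integer $\mu$ it is the image under $Y\mapsto YY^T$ of a multiple $dY$ of Lebesgue measure on $\mathbb R^{n\times\mu}$.

**Theorem 1.** There is an absolute constant $C_1$ with the following property. Let $p\ge2$, and let $L\subset\mathbb S_p$ be a subspace of dimension at most $2p$ which contains a positive definite matrix. If $\nu\ge C_1\sqrt p\log p$, then the image of $R_\nu$ under $P_L$ is a positive measure.

**Theorem 2.** There is an absolute constant $C_0$ such that (1.1) is the Lt of a probability density for every $p\ge2$, every non-singular covariance matrix $\Sigma$ and every real $2\alpha\ge C_0\sqrt p\log p$.

**Proof of Theorem 2.** Let $L$ be spanned by $\Sigma^{-1}$ and the diagonal matrices. Apply Theorem 1 with $\nu=2\alpha-1$, multiply the measure by $e^{-\operatorname{tr}\Sigma^{-1}X}$ and normalize it. The diagonal of $X$ then has the Lt (1.1) with $\alpha-\frac12$ in place of $\alpha$. Now convolve with the $\Gamma_p(\frac12,\Sigma)$-density. □

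**Proof of Theorem 1.** Part A evaluates an oscillatory integral. Parts B and C derive positivity after smoothing, for polynomially conditioned problems. Part D removes both restrictions.

Write
$$\nu=A^2\sqrt p\log p,\qquad\kappa=1/(A\log p).$$
Since $R_\nu\ge0$ for $\nu\ge p-1$, we assume $\nu<p$. Then $p$ is large whenever $A$ is. The letter $C$ denotes absolute constants, and subscripts indicate any further dependence. A small absolute constant $c>0$ is fixed in Parts A and B. Finally $A$ is taken sufficiently large. Throughout, $n\le p$ and $d\le3p$, and all selections are made measurably.

We treat $e^{-\operatorname{tr}X}R_\mu$ as the law of a formal random matrix $W_\mu$. Its characteristic function has modulus at most 1. After the addition of non-degenerate Gaussian noise, its linear images have smooth real "densities", which a priori may take negative values.

Two decompositions will be used. The first is Bartlett's: for any index $i$ and $\mu\ge1$,
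$$R_\mu=\frac{2\pi^{-(n-1)/2}}{\Gamma(\mu/2)}\int_{x_i>0}x_i^{\mu-1}\,\delta_{xx^T}*R'_{\mu-1}\,dx,\tag{2.1}$$
where $R'$ lives on the remaining indices. For the second, let $\Gamma\succeq0$ and $I-\Gamma=NN^T$, where $N$ has $r<\mu$ columns. Then, with independent terms,
$$W_\mu=\Xi+\Gamma^{1/2}W_{\mu-r}\Gamma^{1/2},\qquad\Xi=(N\Omega^{1/2}+\Gamma^{1/2}G)(N\Omega^{1/2}+\Gamma^{1/2}G)^T.\tag{2.2}$$
Here $\Omega$ is a genuine $(r\times r)$-matrix $W_\mu$, and $G$ has independent $N(0,\frac12)$-entries. Both formulas are verified by Gaussian integration of the Lt; that of $\Xi$ is $\det(I+\Gamma M)^{(\mu-r)/2}\det(I+M)^{-\mu/2}$.

Besides Gaussian concentration, the Poincaré inequality and stochastic calculus, we use the following results. In them $G,G'$ are independent standard Gaussian vectors.

* For convex $\Phi$ and locally Lipschitz $F$, $E\Phi(F(G)-EF(G))\le E\Phi(\frac\pi2DF(G)G')$ (Maurey–Pisier [12]).
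* For $T_i\in\mathbb S_n$, $E\operatorname{tr}\exp(\sum G_iT_i)\le n\exp(\frac12\|\sum T_i^2\|)$ [16].
* For any seminorm $q$, a Euclidean ball of radius $\rho$ is covered by at most $\exp(C\rho^2(Eq(G))^2/R^2)$ translates of $\{q\le R\}$ (dual Sudakov inequality [8]).
* A real function with $a$-Lipschitz gradient on a closed convex set with interior extends to the whole Euclidean space with $Ca$-Lipschitz gradient [9].

### A. An oscillatory integral

Let $T:\mathbb R^d\to\mathbb S_n$, $Tx=\sum x_iT_i$, and $\nu/20\le\alpha\le\nu$. Call $(\alpha,T)$ *light* if
$$\alpha T^*T\prec I,\qquad\sum T_i^2\preceq\kappa I.$$
If $F$ is then an $\mathbb R^d$-valued 2-Lipschitz function of a Gaussian vector or a Brownian path, the first two results give
$$P(\|T(F-EF)\|\ge t)\le2p\,e^{-t^2/(20\kappa)}.\tag{2.3}$$

For complex symmetric $X$ with $I+\operatorname{Re}X\succ0$, and for $B\in\mathbb S_n$ with $\|B\|\le c$, set
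$$\psi(X)=\operatorname{tr}\big(X-\tfrac12X^2-\log(I+X)\big),\qquad J_B(s)=E\exp\big(is\cdot G+\alpha\psi(B+iTG)\big).$$
The dot product is bilinear, and $J_B(s)$ is real by symmetry.

Let $\xi$ be $T^*(W_{2\alpha}-\alpha I)$ plus independent Gaussian noise of covariance $I-\alpha T^*T$. By Fourier inversion its density is
$$(2\pi)^{-d/2}e^{b\cdot y+|b|^2/2}J_{Tb}(y+b)\qquad(\|Tb\|\le c).\tag{2.4}$$
If the law of $W_{2\alpha}$ is reweighted proportionally to $e^{-\operatorname{tr}BW}$, the density of $\xi$ becomes
$$(2\pi)^{-d/2}e^{-\alpha\psi(B)}J_B(y+\alpha T^*B).\tag{2.5}$$

**Lemma 1.** To each light pair one can assign continuous functions $\mathcal E(B)\in\mathbb R$ and $\Theta(B)\in\mathbb S_n$ on $\{\|B\|\le c\}$, unchanged by orthogonal transformations of $\mathbb R^d$, with the following properties. Put $s(B)=-\alpha T^*\Theta(B)$ and $\mathcal D(B)=\mathcal E(B)-\alpha\psi(B)$.

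(a) $J_B(s(B)+h)\ge\frac12e^{\mathcal E(B)}$ for $|h|\le p^{-2}$.

(b) $\|\Theta(B)\|\le Cc^2$, $\ |\Theta(B)|\le Cc(|B|+\sqrt{p/\alpha})$ and $|\mathcal D(B)|\le Cp$.

(c) $\mathcal E(B+Th)=\mathcal E(B)-s(B)\cdot h+O(|h|^2+p^{-10})$ if $|h|\le1$ and $\|B+Th\|\le c$.

(d) Let $\pi$ compress matrices to a subspace of codimension $j\ge1$. Suppose that $(\alpha-j/2,T')$ is light on this subspace and that $\pi T=T'J$ with $0\preceq J\preceq I$. Then
$$|\mathcal D(B)-\mathcal D'(\pi B)|\le C\big(c^3j\nu+\operatorname{tr}(I-J)\big).$$

**Proof.** *Step 1: a complex drift.* Let $[X]_\rho$ be the Frobenius-nearest symmetric matrix to $X$ of operator norm at most $\rho$. Define
$$X^\circ=[\operatorname{Re}X]_{8c}+i\operatorname{Im}X,\quad U=[I-(I+X^\circ)^{-1}]_{9c},\quad\Psi(X)=-U^2(I-U)^{-1}.$$
Then $\Psi$ is $Cc$-Lipschitz, $\|\Psi\|\le Cc^2$, and $\Psi=\nabla\psi$ on $\{\|X\|\le8c\}$. For $H\in\mathbb S_n$,
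$$|\Psi(X+iH)-\Psi(X)|^2\le Cc^2\log\det(I+H^2).\tag{2.6}$$
Indeed, the Lipschitz bound handles the eigenvalues of $H$ in $[-1,1]$. The others change the resolvent by a matrix of bounded norm, whose rank is at most their number.

Put $\phi(z)=\alpha\psi(B+Tz)$, $F(z)=\alpha T^*\Psi(B+Tz)$ and $\mathcal O=\{z\in\mathbb C^d:\|Tz\|\le c\}$. Let $\Pi$ be the nearest point map onto $\mathcal O$, and let $\omega$ be a Brownian motion in $\mathbb R^d$ on $[0,1]$. A bar denotes integration over time. Consider
$$u_1=-\Pi\big(F(Z)-EF(Z)\big),\qquad u_t=E[u_1\mid\mathcal F_t],\qquad Z=i\omega_1+\bar u.\tag{2.7}$$
Since $F$ is $Cc$-Lipschitz, this equation is a contraction for bounded continuous functionals $u_1$. Its solution is continuous in $B$ and satisfies $u_t\in\mathcal O$ and $|u_t|\le p$. Iteration from 0 shows that $u_t$ is $Cc$-Lipschitz and $Z$ is 2-Lipschitz for the supremum norm of $\omega$. It also shows that $\omega\mapsto-\omega$ conjugates $u$ and $Z$. Hence
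$$\Theta=E\Psi(B+TZ),\qquad\mathcal E=E\Big[\alpha\psi([B+TZ]_{8c})+\tfrac12\int u_t\cdot u_t\,dt\Big]$$
are real, and $s=-EF(Z)$.

Call a quantity *negligible* if it is smaller than any prescribed power of $1/p$ once $A$ is large. By (2.3), $\Pi$ acts non-trivially in (2.7) with negligible probability. Thus $EZ$ is negligible, and by (2.3) so is $P(Z\notin\mathcal O)$. We have $E|Z|^2+E|u_1|^2\le Cp$, and $\|\nabla^2\phi\|\le Cc$ on $7\mathcal O$. This proves (b).

*Step 2: the exponent is almost constant.* For a bounded adapted process $v$ put
$$S(v)=\phi(i\omega_1+\bar v)+s\cdot(i\omega_1+\bar v)+i\int v\cdot d\omega+\tfrac12\int v\cdot v\,dt.$$
Then
$$J_B(s+h)=E\,e^{S(u)+h\cdot Z}.\tag{2.8}$$
To see this, let $\Phi(z)=e^{\phi(z)+(s+h)\cdot z}$ and $\Phi_t(z)=E\Phi(z+i\omega_{1-t})$. By holomorphy and Itô's formula,
$$\Phi_t\Big(i\omega_t+\int_0^tu\Big)\exp\Big(i\int_0^tu\cdot d\omega+\tfrac12\int_0^tu\cdot u\Big)$$
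is a local martingale. The drift is bounded, and $|\Phi(z)|$ grows at most like $e^{\vartheta|\operatorname{Im}z|^2/2}$ with $\vartheta=\|\alpha T^*T\|<1$. By the inequalities of Doob and Hölder its supremum is integrable, which gives (2.8).

Extend the real and imaginary parts of $\phi|_{7\mathcal O}$ to obtain a function $\tilde\phi$ with $Cc$-Lipschitz real differential. Define $\tilde S$ with $\tilde\phi$ in place of $\phi$. The real-linear form $\ell(v)=D\tilde\phi(Z)v+(s+u_1)\cdot v$ has norm at most
$$\eta=Cc\operatorname{dist}(Z,7\mathcal O)+\operatorname{dist}(F(Z)+s,\mathcal O).$$
The functional $\eta$ is $Cc$-Lipschitz and has negligible $L^2$-norm.

The Malliavin derivative $D_tZ=iI+\int D_tu_r\,dr$ has norm at most 2. Since $u$ is a martingale,
$$E[D_t\tilde S(u)\mid\mathcal F_t]=E[\ell(D_tZ)\mid\mathcal F_t].$$
By the Clark–Ocone formula, $M=\tilde S(u)-E\tilde S(u)$ is a stochastic integral with quadratic variation at most $C\int E[\eta^2\mid\mathcal F_t]\,dt$. Thus $\|M\|_2$ is negligible, as is $E\tilde S(u)-\mathcal E$. With $q=c^{-1/2}$, the exponential martingale and Jensen's inequality give
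$$Ee^{4q|\operatorname{Re}M|}\le2\big(Ee^{Cq^2\eta^2}\big)^{1/2}\le C.\tag{2.9}$$
On $\{\omega_1\in2\mathcal O\}$ we have $S(u)=\tilde S(u)$. This event therefore contributes at least $\frac34e^{\mathcal E}$ to the real part of (2.8).

*Step 3: a covering.* For real $x$ define
$$\mathcal N(x)=\tfrac12x\cdot(I-\alpha T^*T)x+\tfrac\alpha2\log\det(I+(Tx)^2).$$
This function is coercive and non-negative, and $\nabla^2\mathcal N\preceq I$. With $g=\nabla\mathcal N(x)$ it follows that $\mathcal N(x-g)\le\mathcal N(x)-|g|^2/2$. In particular $|g|^2\le2\mathcal N(x)$, and $\sqrt{2\mathcal N}$ is 1-Lipschitz.

Let $K_0=0$. Let $K_a$ minimize $\mathcal N$ subject to $\|T(x-K_b)\|\ge c$ for all $b<a$. Then $\mathcal N(K_a)\ge c^2\alpha/4$ for $a\ge1$. The sets
$$\mathcal C_a=\{x\in K_a+2\mathcal O:\ \mathcal N\ge\mathcal N(K_a)\text{ on the real points of }x+\mathcal O\}$$
cover $\mathbb R^d$. Indeed, minimize $\mathcal N$ on $x+\mathcal O$ and take the first $K_a$ at $\|T\cdot\|$-distance less than $c$ from the minimizer. We claim that
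$$\#\{a:\mathcal N(K_a)\le t\}\le\exp\big(C_c(\sqrt t+t/A)\big)\qquad(t\ge1).\tag{2.10}$$

For $R=c/4,c/2,c,\dots$ put
$$N_R(x)=R^{-2}x\cdot(I-\alpha T^*T)x+\alpha\sum_j\min(s_j(Tx)^2/R^2,1).$$
Then $\sum_RN_R\le C_c\mathcal N$. Classify the points with $\mathcal N\le t$ by the non-increasing sequence $n_R=\lfloor N_R\rfloor$. Counting integer partitions gives at most $e^{C_c\sqrt t}$ classes.

At the first $R$ with $n_R=0$, a class has $\|T\cdot\|$-diameter at most $2R$. For smaller $R$, let $x,x'$ belong to the class and $\|T(x-x')\|\le4R$. The matrix $T(x-x')$ is within Frobenius distance $CR\sqrt{n_R/\alpha}$ of a matrix of rank at most $Cn_R/\alpha$. Hence $|x-x'|^2\le CR^2n_R$. Since $(E\|TG\|)^2\le C/A$, the dual Sudakov inequality splits each part of diameter at most $4R$ into at most $e^{Cn_R/A}$ parts of diameter at most $2R$. Descending to $R=c/4$ proves (2.10).

*Step 4: the remaining cells.* Fix $a\ge1$ and write $K=K_a$, $N=\mathcal N(K)$ and $g=\nabla\mathcal N(K)$. Let $\Delta$ be the supremum of the changes of $u_1$ under the shifts $\omega_r\mapsto\omega_r+\min(r,t)K$, $t\le1$. By (2.6) and (2.7), $\Delta\le Cc(\sqrt N+\Delta)$. So the shift $\omega_r\mapsto\omega_r+rK$ replaces $u$ by $u+v$, with $|v_t|\le Cc\sqrt N$.

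Make this shift in $E[|e^{S(u)}|;\,\omega_1\in\mathcal C_a]$. On the shifted event, $Z'=Z+\bar v\in3\mathcal O$. The exponent, including the Cameron–Martin density, is
$$\tilde S(u+v)+\phi(iK+Z')-\phi(Z')+iK\cdot(Z'+s)-|K|^2/2.\tag{2.11}$$
Put $H=TK$, $H_1=H(I+H^2)^{-1}$, $D=-HH_1-iH_1$ and $X=B+TZ'$. Then
$$\det(I+iH+X)=\det(I+iH)\det(I+X)\det\big(I+D(X+\Psi(X))\big),$$
and $|D|^2=\operatorname{tr}HH_1\le2N/\alpha$. Expand the logarithm of the last factor to first order. The real part of (2.11) becomes
$$\operatorname{Re}\tilde S(u+v)-N-g\cdot\operatorname{Im}Z'-\alpha\operatorname{tr}(H_1\operatorname{Im}\Psi(X))+O(cN).$$
Replacing $Z'$ by $Z$ in the third and fourth terms costs $O(cN)$. These two terms then equal $-g\cdot\omega_1$ plus a $Cc\sqrt N$-Lipschitz functional. This functional is odd in $\omega$, so its mean is zero.

Taylor's formula and integration by parts give
$$\tilde S(u+v)-\tilde S(u)=\ell(\bar v)+i\int v\cdot d\omega-\int\Big(\int_0^tv\Big)\cdot du_t+O(c^2N).$$
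The stochastic integrals have quadratic variation at most $Cc^2N$, because $\|D_tu_1\|\le Cc$. Together with (2.9), this shows that the real part of (2.11) equals $\mathcal E-N-g\cdot\omega_1+\mathcal R$, where $\|e^{\mathcal R}\|_q\le Ce^{CcN}$ on the shifted event.

Let $V=e^{-N-g\cdot\omega_1}\mathbf 1\{K+\omega_1\in\mathcal C_a\}$. Then $\|V\|_2\le e^N$ and
$$EV=e^{-N+|g|^2/2}P(K-g+G\in\mathcal C_a).$$
If $|g|^2\le N$, this is at most $e^{-N/2}$. Otherwise $\mathcal N(K-g)\le N/2$, and the event forces $\operatorname{dist}(G,\mathcal O)\ge(\sqrt2-1)\sqrt N$. In both cases $EV\le e^{-N/12}$.

By Hölder's inequality the cell contributes at most
$$Ce^{\mathcal E+CcN}\|V\|_1^{1-2/q}\|V\|_2^{2/q}\le Ce^{\mathcal E-N/20}.$$
Since $|e^{h\cdot Z}|\le2$, summation by (2.10) proves (a).

*Step 5: comparison.* Consider a second system, marked by primes and driven by the same $\omega$, and put $\chi=\phi'-\phi$. In this step we truncate on events of negligible probability. Subtracting the equations (2.7) gives $E|u_1-u_1'|^2\le C\operatorname{Var}\nabla\chi(Z)$ up to a negligible error, where Var is the total variance.

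The first variation of $v\mapsto E[\tilde\phi'(i\omega_1+\bar v)+\frac12\int v\cdot v]$ at $u'$, in the direction $v=u-u'$, is $E\ell'(\bar v)-s'\cdot E\bar v$. This is negligible. Hence
$$|\mathcal E'-\mathcal E-E\chi(Z)|\le C\operatorname{Var}\nabla\chi(Z)+p^{-10}.$$
Taking $\chi(z)=\phi(z+h)-\phi(z)$ gives (c).

For (d), write $X=B+Tz$ and
$$-\chi=\alpha\big(\psi(X)-\psi(\pi X)\big)+\tfrac j2\psi(\pi X)+\big(\phi'(Jz)-\phi'(z)\big).$$
By (2.3), the segment from $Z$ to $JZ$ lies in $\mathcal O'$ except with negligible probability. For each summand $\chi_l$ we bound $|E\chi_l(Z)-\chi_l(0)|+\operatorname{Var}\nabla\chi_l(Z)$.

* For the first, the bound is $Cc^3j\nu$. The matrices $X-\pi X$ and $\Psi(X)-\Psi(\pi X)$ have rank $O(j)$ and norms $O(c)$ and $O(c^2)$, while $\|\nabla\psi\|\le Cc^2$.
* The second has Hessian $O(j/\alpha)$. This gives $Cjp/\alpha\le c^3j\nu$.
* For the third, the bound is $C\operatorname{tr}(I-J)$. Diagonalize $J$ and put $J_t=I-t(I-J)$. The summand is $-\sum_i(1-J_{ii})\int_0^1Z_i\,\partial_i\phi'(J_tZ)\,dt$. Both random factors have bounded variance, and $EZ_i$ is negligible. Its gradient is $(J-I)\nabla\phi'(JZ)+\nabla\phi'(JZ)-\nabla\phi'(Z)$, whose variance is at most $C\operatorname{tr}(I-J)^2$.

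This proves (d). □

### B. Positivity after Gaussian smoothing

**Lemma 2.** Let $L\subset\mathbb S_n$, $\dim L\le3p$, $\nu/2\le\mu\le\nu$ and $\lambda=\kappa\nu/20$. There is a matrix $0\preceq\Gamma\preceq I$, with $r=\operatorname{rank}(I-\Gamma)\le\sqrt p$, for which the following holds.

(a) An orthonormal basis $A_i$ of $\Gamma^{1/2}L\Gamma^{1/2}$ satisfies $\sum A_i^2\preceq\lambda I$.

(b) Let $K\in[\nu/5,\mu-r]$ be an integer and $V=\Xi+\Gamma^{1/2}W_K\Gamma^{1/2}$, with $\Xi$ from (2.2). If $\Delta\in\mathbb S_n$, $\|\Delta\|\le cK/8$, $|\Delta|^2\le p\nu$ and $0<t\le1$, then
$$P\big(|P_L(V-EV-\Gamma^{1/2}\Delta\Gamma^{1/2})|\le t\big)\ge(t/p)^{Cp}.$$

**Proof.** (a) Define $\mathcal TH=\Gamma^{1/2}H\Gamma^{1/2}$ on $L$. For $\rho>0$, minimize
$$\log\det(\rho^2I+\mathcal T^*\mathcal T)-2\lambda\log\det\Gamma\qquad\text{over }0\prec\Gamma\preceq I.$$
Write $\Pi_\rho=\mathcal T(\rho^2I+\mathcal T^*\mathcal T)^{-1}\mathcal T^*=\sum B_i\otimes B_i$ and $S=\sum B_i^2$. The matrix $S$ depends linearly and monotonically on $\Pi_\rho$, and $\operatorname{tr}S\le3p$.

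The derivative in the direction $\Gamma^{1/2}H\Gamma^{1/2}$ is $2\operatorname{tr}H(S-\lambda I)$. Thus $S\preceq\lambda I$, with equality on the range of $I-\Gamma$. It follows that $r\le3p/\lambda\le\sqrt p$.

Now let $\rho\to0$ along a subsequence. Since $\|(I-\Pi_\rho)\mathcal T\|\le\rho$, the limit of $\Pi_\rho$ dominates the projection $\Pi$ onto $\Gamma^{1/2}L\Gamma^{1/2}$ for the limiting $\Gamma$. This gives (a).

(b) Let $t'=tp^{-C}$. Given $\Omega$, split $G=G_1+G_2$ orthogonally, with $G_2$ in the kernel of the map which sends $G$ to the $P_L$-image of the cross terms of $\Xi$. Then $G_1$ ranges over at most $3p$ dimensions. The Wishart density and Stirling's formula give
$$P\big(|\Omega-\tfrac\mu2I|\le t',\ |G_1|\le t'\big)\ge(t/p)^{Cp}.$$

Put $Q=E[G_2G_2^T\mid\Omega]$ and $\Delta_1=\Pi(G_2G_2^T-Q)+Q-\frac r2I$. Given $\Omega$ and $G_1$, we claim that with probability at least $\frac12$,
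$$|G_2|\le p,\qquad|\Delta_1|^2\le Cpr,\qquad\|\Delta_1\|\le C\nu/A.$$
The matrix $\frac r2I-Q\succeq0$ has norm at most $r$ and trace at most $3p$. So the second bound follows from the Poincaré inequality. For the third, apply the Gaussian matrix bound to the symmetric dilation of the matrix with columns $\operatorname{vec}(A_iG)$. Its variance parameter is at most $\max(r,\lambda)=\lambda$. Hence the derivative of $G_2\mapsto\Pi(G_2G_2^T)$ has expected norm at most $C\sqrt{\lambda\log p}$. The Maurey–Pisier inequality now gives $E\|\Pi(G_2G_2^T-Q)\|\le C\lambda\log p\le C\nu/A$.

Set $\alpha=K/2$ and $\Delta'=(\Delta-\Delta_1)/\alpha$, so that $\|\Delta'\|\le c/2$ and $\alpha|\Delta'|^2\le Cp$. It remains to show that
$$P\big(|\Pi(W_K-\alpha I-\alpha\Delta')|\le t'\big)\ge(t/p)^{Cp}.$$
Take $T_i=\sqrt{(1-\rho)/\alpha}\,A_i$, which gives a light pair. Brouwer's theorem provides a solution of $B=-\Delta'-\Theta(B)$ with $\|B\|\le c$. Lemma 1(b) gives $\alpha|B|^2\le Cp$.

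By (2.5) and Lemma 1, under the reweighted law $P_B$ the density of $\xi$ is at least $e^{-Cp}$ within distance $p^{-2}$ of $\alpha T^*\Delta'$. Since $K$ is an integer, $P$ and $P_B$ are probability measures, and
$$E(dP_B/dP)^2=\big(\det(I+B)^2/\det(I+2B)\big)^\alpha\le e^{Cp}.$$
Apply the Cauchy–Schwarz inequality and let $\rho\to0$. □

**Lemma 3.** Let $\mathcal B:\mathbb S_n\to\mathbb R^d$ be linear with $\|\mathcal B\|\le p^a$, and let $A$ be large in terms of $a$. Let $f$ be the density of $\mathcal BW_\mu+G$.

(a) If $\nu/5\le\mu\le\nu$, then $f\ge-e^{-c^2\nu^2/C}$ everywhere.

(b) If $\nu/2\le\mu\le\nu$, then $f(\frac\mu2\mathcal BI)\ge p^{-C_ap}$.

**Proof.** (a) Put $\alpha=\mu/2$. For a subspace $U$ of codimension $j\le\alpha$, with compression $\pi_U$, define
$$\alpha_U=\alpha-j/2,\qquad Q_U=I+\alpha_U\mathcal B\pi_U\mathcal B^*,\qquad T_U=\pi_U\mathcal B^*Q_U^{-1/2}.$$
Let $f_U$ and $e^{\Lambda_U}$ be the density and the Lt of $\mathcal BW+G$, where $W$ is a matrix $W_{2\alpha_U}$ on $U$. For $U'\subset U$, (2.1) gives
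$$f_U(y)=Ef_{U'}(y-\mathcal B\Xi)\tag{2.12}$$
with a genuine random matrix $\Xi$.

If $(\alpha_U,T_U)$ is not light, remove from $U$ a unit vector $v$ with $\sum|T_{U,i}v|^2>\kappa$. This lowers $\log\det Q_U$ by at least $\operatorname{tr}Q_U^{-1}(Q_U-Q_{U'})\ge\alpha_U\kappa$. The quantity $\log\det Q_U$ is monotone in $U$ and lies in $[0,C_ap\log p]$. So any decreasing chain contains at most $C_a\nu/A^3$ such removals.

For light $U$ define
$$\Phi_U(y)=\min\{b\cdot y+\Lambda_U(b)+\mathcal D_U(B):\ B=\pi_U\mathcal B^*b,\ \|B\|\le c\}.$$
Fourier inversion and Lemma 1(b) give
$$|f_U|\le e^{\Phi_U+Cp},\qquad\Phi_U\le Cp.\tag{2.13}$$
In the centered and standardized coordinates of (2.4), the minimized function is $b\cdot y+|b|^2/2+\mathcal E(Tb)$. If a minimizer has $\|B\|\le c/2$, then Lemma 1(c) gives $|y+b-s(B)|\le Cp^{-5}$. In that case $f_U(y)>0$ by Lemma 1(a).

We now run a random procedure on pairs $(U,y)$, using (2.12). First remove vectors as above until $U$ is light. If the minimizer has $\|B\|\le c/2$, stop. Otherwise perform a *round*: remove a unit eigenvector $v$ of $B$ with eigenvalue $\beta$, $|\beta|>c/2$, and then restore lightness. Allow $R=\lfloor\alpha/2\rfloor$ rounds, so that the codimension stays below $\alpha$.

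Call a round *ordinary* if $|v^T\Xi v/\alpha_U-1|\le c/4$. The variable $v^T\Xi v$ is gamma distributed with shape $\alpha_U$. Reweighting by $e^{-\operatorname{tr}B\Xi}$ divides it by $1+\beta$. So, with $\gamma=c^2\nu/C$, a round is non-ordinary with probability at most $e^{-\gamma}$, and after reweighting it is ordinary with probability at most $e^{-\gamma}$.

Use the old minimizer $b$ as a competitor for $\Phi_{U'}$. Apply Lemma 1(d), with $J$ the positive polar factor of $Q_{U'}^{1/2}Q_U^{-1/2}$. If the round removes $j$ dimensions, this gives
$$E\exp\big(\Phi_{U'}(y-\mathcal B\Xi)+\gamma\mathbf 1_{\rm ordinary}\big)\le2\exp\Big(\Phi_U(y)+Cc^3j\nu+C\log\frac{\det Q_U}{\det Q_{U'}}\Big).$$
The last two terms add up to at most $Cc^3\nu^2+C_ap\log p$ along any path.

Only paths which complete all $R$ rounds can contribute negatively to $f(y)$. For those with at least $R/2$ ordinary rounds, iterate the last inequality. The others have probability at most $2^Re^{-\gamma R/2}$. By (2.13),
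$$f(y)\ge-2^{R+1}\exp\big(Cc^3\nu^2+C_ap\log p-\gamma R/2\big).$$
This proves (a) for small $c$ and large $A$.

(b) Apply Lemma 2 to the range of $\mathcal B^*$, with $K=\lfloor\mu/2\rfloor$. Put $2\alpha_1=\mu-r-K$ and $\mathcal B'=\mathcal B(\Gamma^{1/2}\cdot\Gamma^{1/2})$. Then $f(y)=Ef_1(y-\mathcal BV)$, where $f_1$ is the density of $\mathcal B'W_{2\alpha_1}+G$.

The standardized pair for $f_1$ is light by Lemma 2(a). By Lemma 1, $f_1\ge p^{-C_ap}$ within distance $p^{-2}$ of $\alpha_1\mathcal B'(I-\Theta(0))$. By Lemma 2(b) with $\Delta=\alpha_1\Theta(0)$, the point $\frac\mu2\mathcal BI-\mathcal BV$ lies in this ball with probability at least $p^{-C_ap}$. Outside the ball use (a), noting that $\nu^2=A^4p\log^2p$. □

### C. Comparison with an integer degree of freedom

From now on write $\nu=11k+\theta$, with an integer $k$ and $0\le\theta<11$. The ratio $k^2/(p\log p)$ is large with $A$.

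Let $D\le k^2$ and $\varepsilon=p^{-3}$. Let $\tilde\beta$ be the $N(0,\varepsilon^2I)$-density on $\mathbb R^D$. Put $\beta(\sigma)=\tilde\beta(\sigma)\prod\eta(p\sigma_j)$, where $0\le\eta\le1$ is a fixed smooth function, supported in $[-1,1]$ and equal to 1 on $[-\frac12,\frac12]$. Then $\beta$ is supported in $\{|\sigma|\le1/10\}$.

**Lemma 4.** Let $m\in[8k,10k]$ be an integer. Let $\mathcal B:\mathbb S_n\to\mathbb R^D$ have rank at most $3p$ and norm at most $p$, and let the diagonal entries of $W$ be among the coordinates of $\mathcal BW$. Put
$$g(v)=\langle R_{m+\theta},\beta(v-\mathcal B\,\cdot)\rangle,\qquad h_\rho(v)=R_m\{W:|v-\mathcal BW|\le\rho\}.$$

(a) $|g(v)|\le p^{Ck^2}(2+|v|)^{Cp}h_{1/2}(v)$.

(b) If $|v|\le p^a$ and $A$ is large in terms of $a\ge1$, then $g(v)\ge p^{-C_ap}h_\varepsilon(v)-e^{-p^3}h_{1/2}(v)$.

**Proof.** We may assume that $|v-\mathcal BW_0|\le1/8$ for some $W_0\succeq0$, since otherwise $g(v)=h_\varepsilon(v)=0$. If $M=\mathcal B^*b\succ0$, Fourier inversion gives, for test functions and Gaussians $F$,
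$$|\langle R_\mu,F(v-\mathcal B\,\cdot)\rangle|\le\det M^{-\mu/2}e^{b\cdot v}\|Fe^{-b\cdot\sigma}\|_*,\tag{2.14}$$
where $\|F\|_*=(2\pi)^{-D}\int|\hat F|$. This norm is multiplicative on tensor products. In one variable it is at most $\|F\|_2+\|F'\|_2$.

(a) Let $W_*\succ0$ maximize $\det W$ subject to $|v-\mathcal BW|\le1/4$. The multiplier $b$ satisfies
$$M:=\tfrac m2W_*^{-1}=\mathcal B^*b,\qquad b\cdot v+|b|/4=mn/2.$$
From $\operatorname{tr}MW_0\ge0$ we get $|b|\le4p^2$. Also $\|M^{-1}\|\le\operatorname{tr}W_*\le p(1+|v|)$. Since $\|\beta e^{-b\cdot\sigma}\|_*\le p^{CD}e^{|b|/10}$, (2.14) gives
$$|g(v)|\le p^{Ck^2}\det M^{-(m+\theta)/2}e^{mn/2}.$$
The probability measure proportional to $e^{-\operatorname{tr}MW}R_m$ has mean $W_*$. Lemma 2(b), with $\mu=m$, $K=m-r$ and $\Delta=0$, bounds its mass on $\{|\mathcal B(W-W_*)|\le p^{-2}\}$ from below. Thus
$$h_{1/2}(v)\ge\det M^{-m/2}e^{mn/2-4}\big(p(2+|v|)\big)^{-Cp}.\tag{2.15}$$
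These two bounds prove (a).

(b) Define $\tilde g$ with $\tilde\beta$ in place of $\beta$. Formula (2.14) with $M=p^{-a}I$ gives $|g-\tilde g|\le e^{-p^4/10}$. By (2.15), $h_{1/2}(v)\ge p^{-C_ap^2}$. Hence $|g-\tilde g|\le e^{-p^3}h_{1/2}$.

Put $\mu=m+\theta$. Now let $W_*$ maximize $\frac\mu2\log\det W-|v-\mathcal BW|^2/(2\varepsilon^2)$, and put $b=(\mathcal BW_*-v)/\varepsilon^2$. Then $M:=\frac\mu2W_*^{-1}=\mathcal B^*b$. The identity $b\cdot\mathcal BW_*=\mu n/2$ gives $|\mathcal BW_*|\le|v|+1$, so $\|M^{\pm1}\|\le p^{a+C}$. Completing the square,
$$\tilde g(v)=\det M^{-\mu/2}e^{b\cdot v+\varepsilon^2|b|^2/2}f_*,$$
where $f_*$ is the density of $\mathcal B(M^{-1/2}W_\mu M^{-1/2})+\varepsilon G$ at its mean. Lemma 3(b), applied on the range of $\mathcal B$, gives $f_*\ge p^{-C_ap}$. Since $h_\varepsilon(v)\le\det M^{-m/2}e^{b\cdot v+\varepsilon|b|}$, (b) follows. □

### D. Removal of the smoothing

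**Lemma 5.** Let $1\le j\le k$ and $0<t\le1$.

(a) A $(2j\times2j)$-matrix with independent Gaussian entries, of arbitrary means and variances at least 1, satisfies $P(s_j\le t)\le(Cpt)^{j^2}$.

(b) Let $\mathcal L$ be a linear space of matrices with $7k$ columns, $\dim\mathcal L\le2p$. For a standard Gaussian $(7k\times2j)$-matrix $G$,
$$P\big(\|G\|\le p,\ \exists B\in\mathcal L:\ s_{2j}(B)\ge1,\ s_j(BG)\le t\big)\le p^{Ck^2}t^{j^2-2p}.$$

(c) Let $Q'\succ0$ and $0\preceq V\preceq aQ$ with $a\ge1$. Suppose that $V\ge Q/a$, as quadratic forms, on the span of the top $k$ eigenvectors of $Q'^{-1}Q$. Then $Q\preceq3a^3(V+\lambda_k(Q'^{-1}V)Q')$.

**Proof.** (a) There is a $j$-dimensional space of row combinations on which the matrix has norm at most $t$. Choose a maximal minor of a basis of this space. It shows that $j$ of the rows lie within distance $pt$ of the span of the other $j$. Condition on the latter rows and sum over the at most $4^j$ choices.

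(b) The matrix $\Pi_B=B^TB(I+B^TB)^{-1}$ satisfies $|\Pi_Bx|\le|Bx|$, and $s_{2j}(B)\ge1$ implies $s_{2j}(\Pi_B)\ge\frac12$. By (a), it suffices to cover $\mathcal S=\{\Pi_B:B\in\mathcal L\}$ by $p^{Ck^2}t^{-2p}$ sets of diameter $t/p$.

We use Vitushkin's grid argument (see [18]). The set $\mathcal S\subset[-1,1]^{49k^2}$ is semialgebraic of dimension at most $2p$. Each of its affine sections is a projection of a set defined by cubic equations in $O(k^2)$ variables. By Milnor's bound [11] it has at most $C^{k^2}$ components.

Take a generic grid of mesh $t/p^2$. Its planes of codimension greater than $2p$ miss $\mathcal S$. In a cube meeting $\mathcal S$, a face of least dimension meeting $\mathcal S$ contains a whole component of the section by its plane. There are at most $C^{k^2}(Cp^2/t)^{2p}$ relevant planes, and each such face belongs to at most $2^{2p}$ cubes. This gives the covering.

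(c) Split $x=x_1+x_2$ along the top $k$ and the remaining eigenvectors. Then
$$Q(x)\le aV(x_1)+Q(x_2)\le2aV(x)+3a^2Q(x_2).$$
By the min-max principle, $Q(x_2)\le\lambda_k(Q'^{-1}Q)Q'(x)\le a\lambda_k(Q'^{-1}V)Q'(x)$. □

We return to Theorem 1. After a congruence we may assume $I\in L$. By homogeneity and approximation of point masses, it suffices to prove
$$\langle R_\nu,\varphi\circ P_L\rangle\ge0\quad\text{for }\varphi=\chi^{13p},\tag{2.16}$$
where $\chi\ge0$ is smooth on $L$, with compact support in $\{\operatorname{tr}X<1\}$.

*Smoothing by $k$ columns.* Put $m=10k$, so that $R_\nu=R_k*R_{m+\theta}$. Let $\sigma=(S,\zeta,\xi)\in\mathbb S_k\times L\times\mathbb R^p=\mathbb R^D$. For $Y_0\in\mathbb R^{p\times k}$ and small $\delta>0$ define
$$\mathcal J(S,\zeta)=p^{-2}P_L(Y_0SY_0^T)+\delta\zeta,$$
$$I_\delta=\iint\beta(\sigma)\big\langle R_{m+\theta},\varphi\big(P_L(Y_0Y_0^T+\cdot\,)+\mathcal J(S,\zeta)\big)\big\rangle\,d\sigma\,dY_0.$$
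The substitution
$$Y_1=Y_0(I+p^{-2}S)^{1/2}\tag{2.17}$$
has a Jacobian which depends only on $S$ and lies in $[\frac12,2]$ for $|S|\le1$. So, as $\delta\to0$, $I_\delta$ tends to a positive multiple of the left side of (2.16).

Choose a basis $H_i$ of $L$ for which the vectors $\mathcal J^*H_i=(p^{-2}Y_0^TH_iY_0,\delta H_i)$ are orthonormal. Let $\Gamma=\Gamma(Y_0)\succ0$ maximize
$$\log\det\Gamma-\operatorname{tr}\Gamma-\tfrac12\sum\operatorname{tr}(H_i\Gamma H_i\Gamma).$$
Write $\tilde H=\Gamma^{1/2}H\Gamma^{1/2}$ and $\tilde Y=\Gamma^{-1/2}Y$. The stationarity condition is
$$\Gamma+\sum\tilde H_i^2=I.\tag{2.18}$$
In particular $I\preceq\Gamma^{-1}\preceq(1+2p\delta^{-2})I$. Put
$$\mathcal B_1W=\sum\operatorname{tr}(\tilde H_iW)\,\mathcal J^*H_i,\qquad\mathcal BW=(\mathcal B_1W,\operatorname{diag}W).$$
Then $\mathcal J\mathcal B_1W=P_L(\Gamma^{1/2}W\Gamma^{1/2})$, and by (2.18) Lemma 4 applies to $\mathcal B$. With $v_1$ denoting the $(S,\zeta)$-part of $v$,
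$$I_\delta=\iint\det\Gamma^{(m+\theta)/2}\,\varphi\big(P_L(Y_0Y_0^T)+\mathcal Jv_1\big)\,g(v)\,dv\,dY_0.$$

We compare this with positive measures. For $Y\in\mathbb R^{p\times m}$ let
$$d\mathfrak m_\rho=\mathbf 1_{|\sigma|\le\rho}\,\varphi\big(P_L(Y_1Y_1^T+YY^T)+\delta\zeta\big)\,dY_0\,d\sigma\,dY,$$
$$w=\det(\Gamma+YY^T)^{\theta/2},\qquad z=2+\lambda_k(\tilde Y\tilde Y^T),\qquad\mathcal M=\int wz^{6p}\,d\mathfrak m_\varepsilon.$$
For $\rho\le1$ we have $|Y_1|^2+|Y|^2\le2$ on the support, so $\mathcal M$ is finite.

*Pivoting.* Expand $g(v)$ repeatedly by (2.1). Each step replaces $v$ by $v-\mathcal B(xx^T)$. Always choose the unused index whose diagonal coordinate in the current $v$ is largest. Stop when that coordinate is below 2, or after $2k$ steps. Denote the final vector by $v^*$.

Expand $R_m$ by the same rule, as $W=\sum x_lx_l^T+W^*$. If $a_l$ is the squared pivot entry of $x_l$, the weights of the two expansions differ by $\prod a_l^{\theta/2}$ and a factor in $[p^{-Ck},1]$.

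Suppose $|v-\mathcal BW|\le\frac12$, and put $z=2+\lambda_k(W)$. Then $a_l\ge1$, and all diagonal entries remaining at step $l$ are at most $2a_l$. We claim that
$$|v^*|\le p^5z,\qquad\prod a_l\le\det(I+W)\le(pz)^{Cp}\prod a_l.\tag{2.19}$$
If the procedure stops early, then $W^*_{ii}\le3$. Otherwise the pivot rows of the vectors $x_l/\sqrt{a_l}$ form a unit triangular $(2k\times2k)$-matrix of norm at most $3k$. Its determinant is 1, so its $k$-th singular value is at least $1/(3k)$. Thus $W^*_{ii}\le2\min a_l\le18k^2z$. Now (2.19) follows, since $|x_l|^2\le2pa_l$ and $\prod a_l$ is a principal minor of $W$.

Let $a$ be an absolute constant, to be chosen. At the final vector apply Lemma 4(b) if $|v^*|\le p^{a+5}$, and Lemma 4(a) otherwise. By (2.19), for large $A$,
$$I_\delta\ge p^{-k^2}\int_{z\le p^a}w\,d\mathfrak m_\varepsilon-e^{-p^3}\int w\,d\mathfrak m_{1/2}-p^{Ck^2}\int_{z>p^a}wz^{Cp}\,d\mathfrak m_{1/2},\tag{2.20}$$
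where $C$ does not depend on $a$. It remains to show that large values of $z$ are rare.

**Lemma 6.** There is an absolute constant $c'>0$ such that, uniformly in $Z\ge2$ as $\delta\to0$,
$$\int_{Z\le z<2Z}w\,d\mathfrak m_{1/2}\le p^{Ck^2}Z^{-c'k^2}(\mathcal M+o(1)).$$

**Proof.** Split $Y=(Y_2,Y_3,Y_4,Y_5)$ into blocks of $3k,3k,3k,k$ columns, and put $j=\lfloor k/400\rfloor$. We first assume $Z\ge p^{C_2}$, with a large absolute constant $C_2$.

*Step 1: rotation of $Y$.* The integral is invariant under $Y\mapsto YO$ for orthogonal $O$. A $(k\times3k)$-corner of a Haar distributed $O$ has least singular value at least $1/p$ with probability at least 0.9. Apply this to $Y_2$ and $Y_4$, and use Lemma 5(c) with $Q=\tilde Y\tilde Y^T$, $Q'=I$ and $V=\tilde Y_4\tilde Y_4^T$. At the cost of a factor $(pZ)^{Cp}$, we may replace $w$ by
$$w_4=\det(\Gamma+Y_4Y_4^T)^{\theta/2}$$
and integrate over the set where
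$$s_k(\tilde Y_2)^2\ge p^{-2}(Z-2),\qquad s_k(\tilde Y_3)^2\le2Z,\qquad s_k(\tilde Y_4)^2\le2Z.$$

The next two steps use the maps
$$\tilde Y_l\mapsto\tilde Y_l+p^{-10}G(I+\tilde Y_l^T\tilde Y_l/u)^{-1/2},\qquad(S,\zeta)\mapsto(S,\zeta)-\mathcal B_1\Delta.\tag{2.21}$$
Here $u\ge1$, $|G|\le p$, and $\Delta$ is the change of $\tilde Y_l\tilde Y_l^T$. These maps preserve $Y_0$ and the argument of $\varphi$. They are injective with Jacobian at least $\frac12$, because the perturbation of $\tilde Y_l$ is $Cp^{-9}$-Lipschitz and the second map is a shear. We average over a standard Gaussian $G$ and use Fubini's theorem.

*Step 2: a matrix which distinguishes the blocks.* Let $\Pi$ project onto the top $k$ left singular vectors of $\tilde Y_2$. From $\operatorname{tr}\Gamma\tilde Y_2\tilde Y_2^T\le2$ we get $\operatorname{tr}\Pi\Gamma\le\frac12$.

For $H=\sum\pm H_i$ with random signs, (2.18) gives $E\operatorname{tr}\Pi\tilde H^2\ge k/2$. It also gives $E\tilde H^4\preceq3I$, since each of the three pairings has norm at most 1. Apply the Paley–Zygmund inequality to a random eigenvalue of $\Pi\tilde H^2\Pi$ on the range of $\Pi$. For some choice of signs, at least $k/48$ eigenvalues are at least $\frac14$. For this $H$,
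$$s_{8j}(\tilde H\tilde Y_2)\ge\sqrt Z/(4p),\qquad\|Y_0^THY_0\|\le p^3.$$

Use (2.21) with $l=3$ and $u=Z$. The part of $\mathcal B_1\Delta$ which is linear in $G$ has rank at most $2p$ and norm at most $\sqrt Z$. The quadratic part is at most $p^{-1}$. So the event $\{|G|\le p,\ |\mathcal B_1\Delta|\le\frac18\}$ has probability at least $(pZ)^{-Cp}$.

The matrix $(I+\tilde Y_3^T\tilde Y_3/Z)^{-1/2}$ has at least $2k$ eigenvalues above $\frac12$. By Lemma 5(a), the new $Y_3$ satisfies $s_{4j}(Y_2^THY_3)<Z^{1/4}$ with probability at most $(p^CZ^{-1/4})^{16j^2}$. This is less than half the preceding probability.

At the cost of another factor $(pZ)^{Cp}$, we may therefore integrate $w_4$ against $\mathfrak m_{5/8}$ over the set where $s_k(\tilde Y_4)^2\le2Z$ and
$$\exists H\in L:\quad\|Y_0^THY_0\|\le p^3,\quad s_{4j}(Y_2^THY_3)\ge Z^{1/4}.\tag{2.22}$$

*Step 3: change of the weight.* Fix $\sigma'=(S',\zeta',\xi')$ with $|\sigma'|\le\varepsilon$. Put $Y_0'=Y_5(I+p^{-2}S')^{-1/2}$ and $Y'=(Y_1,Y_2,Y_3,Y_4)$. Let $\Gamma',w',z'$ belong to $(Y_0',Y')$.

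Use (2.21) with $l=4$ and $u=1$, and call the perturbed block $\hat Y$. Now $|\mathcal B_1\Delta|\le\frac18$ holds automatically. Put
$$Q=I+\tilde Y_4\tilde Y_4^T,\qquad Q'=\Gamma^{-1/2}\Gamma'\Gamma^{-1/2},\qquad V=\hat Y\hat Y^T\preceq2Q.$$
Neither $Q$ nor $Q'$ depends on $G$.

Let $x^TQx=1$. If $|x|\le\frac12$, then $|\hat Y^Tx|\ge\frac12$. Otherwise $\hat Y^Tx$ has standard deviation at least $p^{-11}Z^{-1/2}$ on a $2k$-dimensional space, so that $P(|\hat Y^Tx|\le3t)\le(p^C\sqrt Z\,t)^{2k}$. Take a $t$-net with at most $(3/t)^k$ points in the $Q$-unit sphere of the span occurring in Lemma 5(c), where $t=(pZ)^{-C}$. With probability at least $\frac12$, the hypothesis of that lemma holds with constant $(pZ)^C$.

Taking determinants, the old $w_4$ is then at most $(pZ)^{Cp}w'z'^{6p}$, evaluated after the perturbation. So it suffices to bound the integral of $w'z'^{6p}$ against $\mathfrak m_{3/4}$ over the set (2.22).

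*Step 4: rotation of the first three blocks.* Substitute (2.17) and put $\mathbf Y=(Y_1,Y_2,Y_3)$. Both $\varphi$ and $w'z'^{6p}$ are invariant under $\mathbf Y\mapsto\mathbf YO$. Fix $\mathbf Y$, let $\mathcal L=\mathbf Y^TL\mathbf Y$, and let $O$ be Haar distributed.

The first $k$ columns of $O$ may be written as $G(G^TG)^{-1/2}$, independently of $G^TG$, and $P(\|G\|\le p)\ge\frac12$. If (2.22) holds after rotation and $\|G\|\le p$, then some $B\in\mathcal L$ satisfies
$$s_{4j}(B)\ge1,\qquad\|G^TBG\|\le t^2:=2p^5Z^{-1/4}.$$
Let $G_1,G_2$ be disjoint blocks of $4j$ and $2j$ columns of $G$. Either $s_{2j}(BG_1)\le t$, or $B'=t^{-1}G_1^TB$ satisfies $s_{2j}(B')\ge1$ and $\|B'G_2\|\le t$. Apply Lemma 5(b) to both cases, in the second conditionally on $G_1$. The probability of (2.22) is at most $p^{Ck^2}Z^{-j^2/10}$.

Finally replace $\zeta$ by $\zeta'$. For $|x-x'|\le\delta$ we have $\varphi(x)\le2\varphi(x')+O(\delta^{13p})$, whereas $w'z'^{6p}=O(\delta^{-12p})$ on the bounded domain of integration. The additive error is therefore $o(1)$. Integrate out $\sigma$, substitute $Y_0'$ for $Y_5$, and average over $|\sigma'|\le\varepsilon$. This bounds the integral by $p^{Ck^2}Z^{-j^2/10}(\mathcal M+o(1))$. The earlier factors $(pZ)^{Cp}$ are absorbed, since $k^2/p$ is large.

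For $Z<p^{C_2}$, omit Step 2 and the rotation in Step 4. The resulting bound $p^{Ck^2}(\mathcal M+o(1))$ suffices after enlarging $C$. □

Now sum Lemma 6 over dyadic $Z$. If the absolute constant $a$ is large enough, each of the two subtracted terms in (2.20) is at most $p^{-3k^2}(\mathcal M+o(1))$. The same bound holds for the part of $\mathcal M$ where $z>p^a$. Consequently
$$\mathcal M\le p^{k^2}\int_{z\le p^a}w\,d\mathfrak m_\varepsilon+o(1),$$
and (2.20) gives
$$I_\delta\ge(p^{-2k^2}-2p^{-3k^2})\mathcal M-o(1)\ge-o(1).$$
Letting $\delta\to0$ proves (2.16), and with it Theorem 1. □

**Concluding remarks.** The lower bound quoted in the introduction is obtained as follows. Let $m$ be the largest integer with $m(m+1)/2\le p$. Choose an $(m\times p)$-matrix $V$ with columns $v_i$ such that the matrices $v_iv_i^T$ span $\mathbb S_m$. Suppose that $\nu$ is admissible for every $\Sigma$. Insert $\Sigma=sV^TV+\rho I$ in (1.1), let $\rho\to0$, multiply by $s^{m\nu/2}$ and let $s\to\infty$. It follows that $\det(\sum t_iv_iv_i^T)^{-\nu/2}$ is completely monotone on $(0,\infty)^p$. By Theorem 1.3 of [15] and the observation following it, this forces $\nu\in\mathbb N$ or $\nu\ge m-1$. Hence
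$$\sqrt{2p}-3\le\nu_p\le C_0\sqrt p\log p\qquad(p\ge2).$$

Royen [14] asked whether inadmissible values of $\nu$ occur between $[(p-3)/2]$ and $[(p-1)/2]$ for $p\ge5$. The preceding argument shows that they do for $p=6$. By Theorem 2 they do not for any sufficiently large $p$.

Our constant $C_0$ is large, so (1.2) remains the better bound in moderate dimensions. We do not know whether the factor $\log p$ can be removed.
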